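\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Fisher--Hartwig asymptotics for positive-definite multilevel block-Toeplitz matrices and the boundary of the valid parameter space of Gaussian Markov random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The likelihood of a Gaussian Markov random field (GMRF) on a regular lattice contains a multilevel block-Toeplitz determinant. Szeg\H{o}-type expansions describe it in the interior of the valid parameter space. On the boundary the symbol becomes singular, and in one dimension the Fisher--Hartwig formula takes over. In this paper, we prove its counterpart in every dimension $d\geq2$, for positive semi-definite matrix symbols and boxes of bounded aspect ratio with shortest side $N$. If the symbol is smooth and positive-definite apart from finitely many integrable, elliptic, asymptotically homogeneous singularities, the log-determinant is a polynomial in the side lengths, plus $\kappa\log N$, plus a function of the aspect ratio, up to an error $O(N^{-\delta})$. The last two terms depend only on the leading parts of the singularities. For trigonometric polynomial symbols whose determinant is not identically zero, with no assumption on the zero set, we find the term of order $N^{d-1}\log N$ explicitly, with remainder $O(N^{d-1})$. Finally, for planar fields whose symbol has a non-degenerate minimum, we obtain an expansion that is uniform across the boundary, together with a closed form for $\kappa$. In the bivariate model of Sain, Furrer and Cressie, asymmetric cross-dependence makes $\kappa$ take every value in $(-\infty,-1/2]$.
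\end{abstract}

\section{Introduction}
Gaussian Markov random fields are a standard tool for describing spatial dependence in lattice data \cite{RH}. For $p$ variables on a box with side lengths $n=(n_1,\dots,n_d)$, the field $z$ has a sparse precision matrix $Q_n(\theta)$, and its log-density is, up to a constant,
\begin{equation}\label{lik}
\tfrac12\log\det Q_n(\theta)-\tfrac12z^\top Q_n(\theta)z .
\end{equation}
The quadratic form is cheap to evaluate. The difficulties are to know for which $\theta$ the matrix is positive-definite, and to know its determinant there.

Molinaro and Furrer \cite{MF} studied the first question for the bivariate model of \cite{SFC}. They proved that the minimum eigenvalue of $Q_n(\theta)$ converges to the minimum $C(\theta)$ of the eigenvalues of the symbol, and they named the log-determinant as the next goal. For fixed $\theta$ with $C(\theta)>0$, its behavior is understood. Toroidal boundary conditions give the volume term, and multidimensional Szeg\H{o} theorems give the corrections responsible for the edge effect \cite{Guyon,KM}. However, a GMRF typically shows strong correlations only when $\theta$ is very close to the boundary $C(\theta)=0$, and intrinsic fields lie exactly on it \cite{BK}. The expansions for smooth positive symbols do not apply there.

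For $d=1$, determinants with singular symbols are the subject of the Fisher--Hartwig formula \cite{FH,W73,DIK}: each singularity contributes a multiple of $\log n$ that depends only on its local type. For $d\geq2$, expansions of this precision are, to our knowledge, available only for discrete Laplacians and related special operators.

The main goal of this paper is a Fisher--Hartwig formula in every dimension $d\geq2$. We treat positive semi-definite matrix symbols on boxes of bounded aspect ratio. For isolated elliptic singularities and a cube of side $N$, the formula reads
\begin{equation*}
\log\det Q_n=c_dN^d+\dots+c_1N+\kappa\log N+c_0+O(N^{-\delta}),
\end{equation*}
where $\kappa$ is a sum of local contributions. The symbol may have zeros of any order, integrable poles or direction-dependent limits, and it need not have finite range.

The paper is organized as follows. Section~\ref{s2} introduces the model and three general lemmas. In Section~\ref{s3}, we prove the formula above. We also determine the log-determinant up to $O(N^{d-1})$ for every finite-range field that is valid on all boxes, however degenerate its symbol. In Section~\ref{s4}, we consider planar fields with a non-degenerate minimum, give an expansion that is uniform across the boundary, and apply it to the model of \cite{SFC,MF}. Section~\ref{s5} discusses what remains open.

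\section{The Model and Preliminary Results}\label{s2}
Let $d\geq2$ and $p\geq1$. We set
\[
\Omega_n=\prod_{i=1}^d(-\tfrac12,n_i-\tfrac12),\qquad |n|=n_1\cdots n_d,\qquad N=\min_in_i .
\]
A polynomial is \emph{multi-affine} if it has the form $\sum_{S\subset\{1,\dots,d\}}a_Sn^S$, with $n^S=\prod_{i\in S}n_i$. Unless stated otherwise, $N$ is large and $\max_in_i/N$ is bounded by a fixed constant, which we take to be at least $2$. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on $n$ or on the scale $\eps$ introduced below. For Hermitian matrices, $\lesssim$ and $\asymp$ refer to the semi-definite order. An estimate containing $M$ holds for every large $M$, and $\delta>0$ may decrease from line to line. Integrals over frequencies include a factor $1/(2\pi)$ for each variable.

We work in two settings at once. On the \emph{lattice}, a test function is a finitely supported $u:\Z^d\to\C^p$, and $\hat u(x)=\sum_tu(t)e^{-it\cdot x}$ for $x\in\T^d=(\R/2\pi\Z)^d$. In the \emph{continuum}, a test function belongs to $C_c^\infty(\R^d;\C^p)$, the sum becomes an integral, and $x\in\R^d$. A Hermitian matrix function $f$, called the symbol, defines the form
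\[
f[u]=\int\hat u(x)^*f(x)\hat u(x)\,dx .
\]
The multilevel block-Toeplitz matrix $T_n(f)$ is the matrix of this form on the lattice functions supported in $\Omega_n$.

A stationary $p$-variate GMRF with a fixed finite neighborhood has precision $Q_n(\theta)=T_n(f_\theta)$, where $f_\theta(x)=\sum_tB_te^{-it\cdot x}$ with real blocks $B_{-t}=B_t^\top$. As in \cite{MF}, we scale $B_0$ to have unit diagonal, and $\theta$ collects the remaining entries. We put $C(\theta)=\min_x\lambda_{\min}(f_\theta(x))$. The model of \cite{SFC,MF} has $d=p=2$ and
\begin{equation}\label{biv}
f_\theta=\begin{pmatrix}1+\rho_{11}(w+\bar w)&\phi+\rho_{12}w+\rho_{21}\bar w\\ \phi+\rho_{12}\bar w+\rho_{21}w&1+\rho_{22}(w+\bar w)\end{pmatrix},\qquad w=e^{ix_1}+e^{ix_2}.
\end{equation}

Suppose that $f\succ0$ almost everywhere. For an open set $\Omega\subset\R^d$, let $\mathcal H(\Omega)$ be the completion, in the norm $f[\cdot]^{1/2}$, of the test functions supported in $\Omega$. Given an orthonormal basis $(u_k)$ of $\mathcal H(\Omega_n)$, we define $K_n^f(x)=\sum_k\hat u_k(x)\hat u_k(x)^*$. Equivalently,
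\begin{equation}\label{var}
\xi^*K^f_n(x)\xi=\sup_u|\xi^*\hat u(x)|^2/f[u],\qquad \xi\in\C^p,
\end{equation}
where $u$ ranges over the non-zero test functions supported in $\Omega_n$. On the lattice, Jacobi's formula becomes
\begin{equation}\label{jac}
\frac{d}{ds}\log\det T_n(f_s)=\int\tr\big(\partial_sf_s\,K_n^{f_s}\big)\,dx .
\end{equation}
For $0<\eps\leq1$, we call a smooth symbol $f\succ0$ \emph{$\eps$-regular} if, for all $x$, $y$ and all multi-indices $\alpha$,
\begin{equation}\label{reg}
\|f^{-1/2}(\partial^\alpha f)f^{-1/2}\|\leq C_\alpha\eps^{-|\alpha|},\qquad f(x)\preceq C_0(1+|x-y|/\eps)^{C_0}f(y).
\end{equation}
The next two lemmas hold in both settings. Their constants depend on $f$ only through those in (\ref{reg}).

\begin{lemma}\label{point}
Let $f$ be $\eps$-regular with $\eps\geq1/N$, and let $u$ be a test function supported in $\Omega_n$. Then, for all $x$,
\[
|f(x)^{1/2}\hat u(x)|+N^{-1}|f(x)^{1/2}\nabla\hat u(x)|\lesssim N^{d/2}f[u]^{1/2}.
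\]
\end{lemma}
\begin{proof}
Fix $\psi\in C_c^\infty(\R^d)$ such that $\psi(t/N)=1$ on $\Omega_n$. Then $\hat u$ is the convolution over $\R^d$ of $\hat u$ with $N^d\hat\psi(N\cdot)$, where on the lattice $\hat u$ is extended periodically. By (\ref{reg}), the left-hand side is at most a constant times
\[
\int_{\R^d}N^d(1+N|x-y|)^{-d-1}|f(y)^{1/2}\hat u(y)|\,dy .
\]
This kernel and its periodization have $L^2$ norm $O(N^{d/2})$, so the Cauchy--Schwarz inequality gives the claim.
\end{proof}

The second lemma adapts the Combes--Thomas argument \cite{CT}. It is carried out in the norm $f[\cdot]^{1/2}$, so the condition number of $f$ does not enter.

\begin{lemma}\label{local}
Let $f$ be $\eps$-regular, and let $g=\Phi\Psi^*$, where $\Phi,\Psi$ are smooth matrix functions of a fixed size with
\[
\int\big(\|f^{-1/2}\partial^\alpha\Phi\|^2+\|f^{-1/2}\partial^\alpha\Psi\|^2\big)dx\leq C_\alpha E\eps^{-2|\alpha|}\quad\text{for all }\alpha .
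\]
Then there are coefficients $a_S=O(E\eps^{|S|-d})$ such that, whenever $\eps N\geq1$, with no restriction on the aspect ratio,
\[
\int\tr(gK_n^f)\,dx=\sum_Sa_Sn^S+O\big(E|n|(\eps N)^{-M}\big).
\]
\end{lemma}
\begin{proof}
By polarization, we may assume that $\Phi=\Psi$ is a single column. For an open set $\Omega$, let
\[
b(\Omega)=\max_{u\in\mathcal H(\Omega)}\Big(2\operatorname{Re}\int\Phi^*\hat u\,dx-f[u]\Big).
\]
This is the squared norm of the functional $u\mapsto\int\Phi^*\hat u$ on $\mathcal H(\Omega)$, so $0\leq b(\Omega)\lesssim E$ and $b(\emptyset)=0$. Parseval's identity, applied to each $\Phi^*\hat u_k$, gives
\begin{equation}\label{sumb}
\int\Phi^*K_n^f\Phi\,dx=\sum_tb(\Omega_n-t),
\end{equation}
with an integral over $t$ in the continuum. We claim that
\begin{equation}\label{decay}
|b(\Omega)-b(\Omega')|\lesssim E(1+\eps r)^{-M}\quad\text{if $\Omega$ and $\Omega'$ agree on }\{|t|<r\}.
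\end{equation}

Let $u$ be the maximizer for $\Omega$. A shift of the frequency multiplies a test function by a character. It therefore preserves $\mathcal H(\Omega)$, and it is bounded by (\ref{reg}). Hence $\hat u_s=\hat u(\cdot+\eps s)$ solves
\[
\int\hat v^*f(\cdot+\eps s)\hat u_s=\int\hat v^*\Phi(\cdot+\eps s)\quad\text{for all }v\in\mathcal H(\Omega).
\]
For $|s|\leq1$, the form on the left is uniformly coercive and smooth in $s$, with bounded derivatives. The functional on the right is smooth in $s$, with derivatives of norm $O(E^{1/2})$. So $u_s$ is smooth in $s$, and differentiating at $s=0$ yields $f[\,|\eps t|^{2M}u\,]\lesssim E$ for each integer $M$.

We may assume that $R=\eps r/3\geq1$. Fix a smooth function $0\leq\chi\leq1$ on $\R^d$ that equals $1$ on the unit ball and $0$ outside the ball of radius $2$. Put $\chi_R(t)=\chi(\eps t/R)$ and $\vartheta(t)=(1-\chi(t))|t|^{-2M}$, with $2M>d$. Then
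\[
(1-\chi_R)u=R^{-2M}\vartheta(\eps t/R)\,|\eps t|^{2M}u .
\]
Multiplication by $\vartheta(\eps t/R)$ is a superposition of frequency shifts by $\eps s/R$, with the bounded and rapidly decreasing weight $\hat\vartheta(s)$. By (\ref{reg}), it is uniformly bounded in the norm $f[\cdot]^{1/2}$, and so is multiplication by $\chi_R$. It follows that $\chi_Ru\in\mathcal H(\Omega)\cap\mathcal H(\Omega')$ and
\[
b(\Omega')\geq b(\Omega)-f[(1-\chi_R)u]\geq b(\Omega)-O(ER^{-4M}).
\]
Exchanging $\Omega$ and $\Omega'$ proves (\ref{decay}).

We now view $b(I_1\times\dots\times I_d)$ as a multilinear function of formal combinations of intervals. For $I=(l,l')$, write $I^+=(l,\infty)$, $I^-=(-\infty,l')$ and
\begin{gather*}
[I]=1_I(0)[\R]+X^++X^-+X^0,\\
X^\pm=[I^\pm]-1_{I^\pm}(0)[\R],\qquad X^0=[I]-[I^+]-[I^-]+[\R].
\end{gather*}
Each of $X^+$, $X^-$, $X^0$ is a sum of differences of sets, possibly empty, that agree on $(-r,r)$. The radius $r$ equals $|l|$, $|l'|$ and $\max(|l|,|l'|)$, respectively. By (\ref{decay}), a product containing such factors is $O(E(1+\eps r)^{-M})$, where $r$ is the largest of their radii.

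Insert this decomposition into each coordinate of (\ref{sumb}). Summing a factor $1_I(0)[\R]$ over $t_i$ gives $n_i$. Summing a factor $X^\pm$ gives, after a translation, an absolutely convergent sum that does not depend on $n_i$, at the cost of a factor $O(1/\eps)$. The products without $X^0$ thus form the stated polynomial. A factor $X^0$ has radius at least $N/2$, so the other products contribute $O(E|n|(\eps N)^{-M})$.
\end{proof}

Let $f\succ0$ be a fixed smooth symbol on $\T^d$. Formula (\ref{jac}) and Lemma~\ref{local}, applied with $\eps=1$ along $(1-s)I+sf$, give a unique multi-affine polynomial $P_f$ such that, for all $n$,
\begin{equation}\label{szego}
\log\det T_n(f)=P_f(n)+O(|n|N^{-M}).
\end{equation}
Expansions of this kind are known (see Remark~\ref{lit}). The first Szeg\H{o} theorem \cite{Tilli} states that $|n|^{-1}\log\det T_n(f)\to\int\log\det f$, which identifies the coefficient of $|n|$. For $p=1$, the coefficient of $|n|/n_i$ is
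\begin{equation}\label{surface}
\int_{\T^{d-1}}\mathcal E(f(\cdot,y))\,dy,\qquad \mathcal E(g)=\sum_{k\geq1}k\,|(\log g)_k|^2 .
\end{equation}
Here $f(\cdot,y)$ is the restriction of $f$ to a line parallel to the $i$th axis, and $(\log g)_k$ is a Fourier coefficient. To see this, let the other sides tend to infinity in (\ref{szego}), and then use the strong Szeg\H{o} theorem $\log\det T_m(g)-m\int\log g\to\mathcal E(g)$ in one variable \cite{DIK}.

The third lemma joins an estimate at scales near $1/N$ with an expansion at larger scales.

\begin{lemma}\label{match}
For $0<\eps\leq\eps_0\leq1$, let $D(\eps,n)$ and $p_\eps(n)=\sum_Sa_S(\eps)n^S$ be measurable in $\eps$, with $a_S(\eps)=O(\eps^{-c})$ for a fixed $c$. Suppose that, for some $0<\beta\leq\beta'$,
\begin{align*}
|D(\eps,n)|&\lesssim N^{-\delta}\big((\eps N)^\beta+(\eps N)^{\beta'}\big)&&\text{if }\eps\leq N^{-7/8},\\
|D(\eps,n)-p_\eps(n)|&\lesssim N^c(\eps N)^{-M}&&\text{if }\eps N\geq1 .
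\end{align*}
Then, for some $\delta'\in(0,1)$,
\[
|a_S(\eps)|\lesssim\eps^{|S|+\delta'},\qquad\int_0^{\eps_0}|D(\eps,n)-p_\eps(n)|\,\frac{d\eps}{\eps}\lesssim N^{-\delta'}.
\]
\end{lemma}
\begin{proof}
Choose $0<\eta<1/8$ with $\eta\beta'\leq\delta/2$. For small $\eps$, let $L=\lceil\eps^{-1-\eta}\rceil$. Both hypotheses apply to $n\in\{L,2L\}^d$ and give $|p_\eps(n)|\lesssim\eps^{\delta/2}$. These $2^d$ values determine a multi-affine polynomial, so $|a_S(\eps)|L^{|S|}\lesssim\eps^{\delta/2}$. This proves the first claim.

Next, split the integral at $\eps_*=N^{\eta'-1}$, with $0<\eta'<1/8$. The part above $\eps_*$ is $O(N^{c-\eta'M})$. Below $\eps_*$, we bound the two terms separately and obtain $O(N^{-\delta+\eta'\beta'}+\eps_*^{\delta/2}N^{\eta'd})$. It remains to take $\eta'$ small and then $M$ large.
\end{proof}

\section{The Main Results}\label{s3}
We call $f$ a \emph{Fisher--Hartwig symbol} if it is smooth and positive-definite on $\T^d$ outside finitely many points $x^1,\dots,x^J$, and if at each $x^j$ the following holds. There are a Hermitian matrix $A_j$ with eigenvalues larger than $-d/2$ and a smooth function $h_j\succ0$ on $\R^d\setminus\{0\}$ such that
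\begin{equation}\label{fhdef}
\begin{gathered}
h_j(sx)=s^{A_j}h_j(x)s^{A_j}\quad(s>0),\\
\big\||x|^{-A_j}\,\partial^\alpha\big(f(x^j+x)-h_j(x)\big)\,|x|^{-A_j}\big\|\leq C_\alpha|x|^{\gamma-|\alpha|},
\end{gathered}
\end{equation}
for some $\gamma>0$, all $\alpha$ and all small $x\neq0$. The positivity of $h_j$ is what we mean by ellipticity.

For $p=1$, the leading part $h_j$ is $|x|^{2A_j}$ times a positive function of the direction. This is the direct analogue of a positive Fisher--Hartwig singularity on the circle. Matrix exponents are needed for multivariate fields, where typically only one eigenvalue of the symbol vanishes.

\begin{theorem}\label{main}
Let $f$ be a Fisher--Hartwig symbol. There are a multi-affine polynomial $P$ and $\delta>0$ such that, for boxes of bounded aspect ratio,
\[
\log\det T_n(f)=P(n)+\sum_{j=1}^J\Big(\kappa(h_j)\log N+Z_{h_j}(n/N)\Big)+O(N^{-\delta}).
\]
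The number $\kappa(h)$ and the function $Z_h$, defined in (\ref{defZ}) below, depend only on $h$. The coefficient of $|n|$ in $P$ is $\int\log\det f$.
\end{theorem}

The symbol of a GMRF can also degenerate along curves or surfaces, which may cross or be singular. Let $f\succeq0$ be a matrix trigonometric polynomial with $\det f\not\equiv0$. On almost every line parallel to the $i$th axis, $\det f(\cdot,y)$ has finitely many zeros. Near such a zero $x_0$, the ordered eigenvalues of $f(x,y)$ are comparable to $|x-x_0|^{2m_1},\dots,|x-x_0|^{2m_p}$, with integers $m_l=m_l(x_0,y)\geq0$. We set
\begin{equation}\label{defb}
b_i(f)=\int_{\T^{d-1}}\sum_{x_0}\big(m_1^2+\dots+m_p^2\big)\,dy .
\end{equation}

\begin{theorem}\label{general}
Let $f\succeq0$ be a matrix trigonometric polynomial with $\det f\not\equiv0$. Then, for boxes of bounded aspect ratio,
\begin{equation}\label{twoterm}
\log\det T_n(f)=|n|\int\log\det f+\Big(\sum_{i=1}^db_i(f)\frac{|n|}{n_i}\Big)\log N+O(N^{d-1}).
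\end{equation}
\end{theorem}

If $\det f\equiv0$, then $f$ annihilates a polynomial vector and $T_n(f)$ is singular for large $N$. Theorem~\ref{general} therefore covers every $\theta$ for which $Q_n(\theta)$ is positive-definite on all boxes. Before turning to the proofs, we compare the two theorems with earlier work.

\begin{remark}\label{lit}
\begin{enumerate}
\item Multidimensional strong Szeg\H{o} theorems go back to Kac \cite{Kac}; see \cite{Linnik,Dok} for the lattice and \cite{W80} for matrix symbols. Dietlein \cite{Diet} obtained complete trace expansions on cubes from off-diagonal decay, and the last step of Lemma~\ref{local} is in that spirit. For singular symbols the decay fails, and a logarithm appears.
\item For $d=1$, scalar symbols with power singularities were treated by Widom \cite{W73}. The later history is surveyed in \cite{DIK}, and block symbols with jumps are studied in \cite{BEV}. These works rest on Wiener--Hopf factorization or orthogonal polynomials in one variable.
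\item For the discrete Laplacian in the plane, the logarithmic term was derived in the physics literature \cite{CP,DD} and proved for large classes of domains and surfaces in \cite{Kenyon,IK,Green}. The idea of matching a lattice expansion with a continuum limit at an intermediate scale is taken from \cite{IK,Green}, where it is applied to the heat kernel of a random walk. A general symbol has no associated random walk, and Lemmas~\ref{local} and~\ref{transfer} replace those estimates.
\item A term $N^{d-1}\log N$ also occurs in the Widom--Sobolev formula \cite{Sob}, where it is caused by a jump of the symbol. In Theorem~\ref{general} the symbol is smooth, and the term is caused by the singularity of the logarithm at zero.
\end{enumerate}
\end{remark}

In order to prove Theorem~\ref{main}, we smooth each singularity at scale $\eps$. Let $\chi$ be the cut-off fixed in Lemma~\ref{local} and let $\eps_0$ be small. For $0<\eps\leq\eps_0$, set
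\begin{align*}
f_\eps(x^j+x)&=(1-\chi(x/\eps))f(x^j+x)+\chi(x/\eps)\eps^{2A_j}&&(|x|\leq2\eps),\\
h_{j,\eps}(x)&=(1-\chi(x/\eps))h_j(x)+\chi(x/\eps)\eps^{2A_j}&&(x\in\R^d),
\end{align*}
and $f_\eps=f$ elsewhere. The second formula is used for all $\eps>0$. We also put $f_0=f$ and $h_{j,0}=h_j$.

By (\ref{fhdef}), both $f_\eps(x^j+x)$, for small $x$, and $h_{j,\eps}(x)$ are comparable to $(|x|+\eps)^{2A_j}$. Their derivatives of order $\alpha$ have relative size $O((|x|+\eps)^{-|\alpha|})$. Hence they are $\eps$-regular with uniform constants. Moreover, in the sense of quadratic forms,
\begin{equation}\label{close}
f_\eps(x^j+x)=(1+O(|x|^\gamma))\,h_{j,\eps}(x),\qquad h_{j,\eps}(\lambda x)=(1+O(1-\lambda))\,h_{j,\eps}(x),
\end{equation}
the first for small $x$ and the second for $1/2\leq\lambda\leq1$. The bound on the eigenvalues of $A_j$ ensures that $f_\eps\to f$ in $L^1$.

In the next lemma, $u$ is a lattice test function and $v=(v_1,\dots,v_J)$ is a tuple of continuum test functions, all supported in $\Omega_n$. Their \emph{energies} are $f_\eps[u]$ and $h_\eps[v]=\sum_jh_{j,\eps}[v_j]$.

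\begin{lemma}\label{transfer}
Let $0\leq\eps\leq N^{-7/8}$, $\sigma=\max(\eps,1/N)$, $W_j(x)=(|x|+\sigma)^{A_j}$ and $\delta=\min(1/8,\gamma/2)$.
\begin{enumerate}
\item It holds that $f_\sigma[u]\lesssim f_\eps[u]$ and $h_\sigma[v]\lesssim h_\eps[v]$.
\item There are linear maps $u\mapsto v$ and $v\mapsto u$ with the following property. If the argument has energy $1$, then the image has energy at most $1+O(N^{-\delta})$, and
\[
\big|W_j(x)\big(\hat u(x^j+x)-\hat v_j(x)\big)\big|\lesssim N^{d/2-\delta}\quad\text{for }|x|\leq2N^{-7/8}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
1. Only the case $\eps<\sigma=1/N$ needs proof. By Lemma~\ref{point}, the balls of radius $c/N$ around the singular points carry at most half of $f_\sigma[u]$ if $c$ is small. Outside these balls, $f_\sigma\asymp f_\eps$. The same argument applies to $h$.

2. Fix $\varphi\in C_c^\infty((1,2)^d)$ with $\varphi\geq0$ and $\hat\varphi(0)=1$, so that $|\hat\varphi|\leq1$. Let $m=N^{3/4}$ and $\lambda=1-4m/N$. Then $\lambda\Omega_n+m(1,2)^d\subset\Omega_n$. Given $u$ of energy $1$, define
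\[
\hat v_j(x)=\hat\varphi(mx)\,\hat u(x^j+\lambda x).
\]
This is the transform of a test function supported in $\Omega_n$. By part 1 and Lemma~\ref{point}, $\hat u$ is bounded by a fixed power of $N$. Since $\hat\varphi$ decreases rapidly, the region $|x|>N^{-1/2}$ contributes $O(N^{-M})$ to $h_\eps[v]$. By (\ref{close}) and a change of variables, the region $|x|\leq N^{-1/2}$ contributes at most $1+O(N^{-\delta})$, because the corresponding balls around the $x^j$ are disjoint.

For $|x|\leq2N^{-7/8}$, both $|\hat\varphi(mx)-1|$ and $N|\lambda x-x|$ are $O(N^{-1/8})$. The pointwise estimate follows from Lemma~\ref{point}, applied to $f_\sigma$.

Conversely, given $v$ of energy $1$, define $V_j$ by $\hat V_j(x)=\hat\varphi(mx)\hat v_j(\lambda x)$, and set $u(t)=\sum_je^{it\cdot x^j}V_j(t)$ for $t\in\Z^d$. Then $u$ is supported in $\Omega_n$, and Poisson summation gives
\[
\hat u(x)=\sum_j\sum_{k\in\Z^d}\hat V_j(x-x^j+2\pi k).
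\]
By part 1 and Lemma~\ref{point}, $|\hat v_j(x)|$ is bounded by a fixed power of $N(1+|x|)$. So the terms whose argument has modulus above $N^{-1/2}$ add up to $O(N^{-M})$, uniformly in $x$. They are negligible because $f_\eps$ is bounded in $L^1$. The remaining terms live on disjoint balls and are estimated as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $F(\eps,n)=\int\tr(\eps\partial_\eps f_\eps\,K_n^{f_\eps})$. By (\ref{jac}),
\begin{equation}\label{flow}
\log\det T_n(f)=\log\det T_n(f_{\eps_0})-\int_0^{\eps_0}F(\eps,n)\,\frac{d\eps}\eps .
\end{equation}
Consider the same quantity in the continuum, with $h_{j,\eps}$ in place of $f_\eps$. Since $h_{j,s\eps}(x)=\eps^{A_j}h_{j,s}(x/\eps)\eps^{A_j}$, the substitution $\hat v\mapsto\eps^{d/2}\eps^{A_j}\hat v(\eps\,\cdot)$ shows that it depends only on $\eps n$. We denote it by $G_j(\eps n)$.

Near $x^j$, the derivative $g=\eps\partial_\eps f_\eps$ is supported in a ball of radius $2\eps$. It factors as $\Phi\Psi^*$ with $\Phi=g\eps^{-A_j}$ and $\Psi(x^j+x)=\chi(x/2\eps)\eps^{A_j}$, and the same holds in the continuum. Lemma~\ref{local} applies with $E=\eps^d$. For $\eps N\geq1$, it shows that $F(\eps,\cdot)$ is multi-affine up to $O((\eps N)^{-M})$. For large $\ell\in(0,\infty)^d$ of bounded aspect ratio, it also gives
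\begin{equation}\label{Gexp}
G_j(\ell)=\sum_S\pi_{j,S}\,\ell^S+O\big((\min_i\ell_i)^{-M}\big).
\end{equation}

Now let $\eps\leq N^{-7/8}$ and $|x|\leq2\eps$. By (\ref{var}) and Lemmas~\ref{point} and~\ref{transfer}, the matrices
\[
W_j(x)K_n^{f_\eps}(x^j+x)W_j(x)\quad\text{and}\quad W_j(x)K_n^{h_{j,\eps}}(x)W_j(x)
\]
are $O(N^d)$ and differ by $O(N^{d-\delta})$. After multiplication by $\eps^{-A_j}$ on both sides, the derivatives $\eps\partial_\eps f_\eps$ and $\eps\partial_\eps h_{j,\eps}$ are bounded and differ by $O(\eps^\gamma)$. Choose $a\in(-d/2,0]$ below all the eigenvalues of the $A_j$. Then $\|\eps^{A_j}W_j^{-1}\|^2\lesssim1+(\eps N)^{2a}$. Integrating over the balls, we obtain
\[
\Big|F(\eps,n)-\sum_jG_j(\eps n)\Big|\lesssim N^{-\delta}\big((\eps N)^{d+2a}+(\eps N)^d\big).
\]
The same bound without the factor $N^{-\delta}$ holds for $G_j(\eps n)$. Together with (\ref{Gexp}), this shows that we may define
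\begin{equation}\label{defZ}
\begin{aligned}
\kappa(h_j)&=-\pi_{j,\emptyset},\\
Z_{h_j}(\ell)&=\lim_{R\to\infty}\Big(\sum_{S\neq\emptyset}\pi_{j,S}\frac{(R\ell)^S}{|S|}+\pi_{j,\emptyset}\log R-\int_0^RG_j(\eps\ell)\frac{d\eps}\eps\Big).
\end{aligned}
\end{equation}
A change of variables gives $Z_{h_j}(n)=Z_{h_j}(n/N)+\kappa(h_j)\log N$. By (\ref{Gexp}), the integral $-\int_0^{\eps_0}G_j(\eps n)\,d\eps/\eps$ equals $Z_{h_j}(n)$ plus a multi-affine polynomial, up to $O(N^{-M})$.

The difference $D=F-\sum_jG_j$ satisfies the hypotheses of Lemma~\ref{match}, so its integral is multi-affine up to $O(N^{-\delta})$. The first term on the right of (\ref{flow}) is covered by (\ref{szego}). This proves the expansion.

Finally, integrating (\ref{flow}) only over $[\eps,\eps_0]$ and comparing polynomials shows that
\begin{equation}\label{limP}
P=\lim_{\eps\to0}\Big(P_{f_\eps}+\sum_j\kappa(h_j)\log\eps\Big).
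\end{equation}
In particular, the coefficient of $|n|$ is $\lim_\eps\int\log\det f_\eps=\int\log\det f$.
\end{proof}

We now turn to Theorem~\ref{general}, which we reduce to scalar rational symbols. For these, $b_i$ is again defined by (\ref{defb}). We call a semialgebraic subset of $\T^d$ \emph{thin} if its dimension is at most $d-2$. Almost every line parallel to an axis misses a given thin set.

\begin{lemma}\label{scalar}
Let $U,V\geq0$ be non-zero scalar trigonometric polynomials such that $f=U/V$ is bounded. Then (\ref{twoterm}) holds with $\geq$ in place of equality. If $V=1$, it holds with equality.
\end{lemma}
\begin{proof}
\emph{Smoothing.} Choose $m$ such that every derivative of $U$ of positive order is a linear combination of those of orders $1,\dots,m$, and likewise for $V$. For $0<\eps\leq1$, we use H\"ormander's weight \cite{Hor}
\[
U_\eps=\Big(\sum_{|\alpha|\leq m}\eps^{2|\alpha|}(\partial^\alpha U)^2\Big)^{1/2}\geq U .
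\]
Since $U$ has no zero of infinite order, $U_\eps\gtrsim\eps^m$. For every $\alpha\neq0$, we have
\begin{equation}\label{der}
\eps^{|\alpha|}|\partial^\alpha U|\lesssim(U_\eps^2-U^2)^{1/2}.
\end{equation}
These bounds and Taylor's formula show that $U_\eps$ is $\eps$-regular. So is the quotient $U_\eps/V_\eps$, which we denote by $f_\eps$ in this proof. We claim that
\begin{equation}\label{logbound}
\int\log(U_\eps/U)\,dx\lesssim\eps .
\end{equation}
Each ratio $\eps^{|\alpha|}\partial^\alpha U/U$ is a telescoping product of ratios $\eps\,\partial_iY/Y$, where $Y$ is a derivative of $U$ of lower order. Hence $U_\eps^2/U^2$ is bounded by a finite product of factors $1+\eps^2(\partial_iY/Y)^2$. On almost every line parallel to the $i$th axis, $|\partial_iY/Y|\lesssim1+\sum_a|e^{ix_i}-z_a|^{-1}$, with a bounded number of complex roots $z_a$. The claim follows, because $s\mapsto\log(1+\eps^2/s^2)$ has integral $O(\eps)$ over $\R$.

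\emph{Expansion for the smoothed symbol.} We have $\eps\partial_\eps\log U_\eps=\sum_{\alpha\neq0}|\alpha|e_\alpha^2$, where $e_\alpha=\eps^{|\alpha|}\partial^\alpha U/U_\eps$. By (\ref{der}), for every $\alpha'$,
\[
|\eps^{|\alpha'|}\partial^{\alpha'}e_\alpha|^2\lesssim1-U^2/U_\eps^2\leq2\log(U_\eps/U),
\]
and similarly for $V$. Thus $\eps\partial_\eps f_\eps$ is a linear combination of squares $\Phi^2$, such as $\Phi=f_\eps^{1/2}e_\alpha$, to which Lemma~\ref{local} applies with $E=\eps$. Integrating (\ref{jac}) from $\eps$ to $1$ gives
\[
\log\det T_n(f_\eps)=P_{f_\eps}(n)+O\big(\eps|n|(\eps N)^{-M}\big)\qquad(\eps N\geq1).
\]
It also shows that the coefficients of $P_{f_\eps}$ with $|S|\leq d-2$ are $O(\eps^{1+|S|-d})$. For $\eps=1/N$, we deduce from (\ref{surface}) and (\ref{logbound}) that
\begin{equation}\label{smoothed}
\log\det T_n(f_\eps)=|n|\int\log f+\sum_i\frac{|n|}{n_i}\int\mathcal E(f_\eps(\cdot,y))\,dy+O(N^{d-1}).
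\end{equation}

\emph{The surface coefficients.} Fix $i$. Decompose the zero set of $U$ into finitely many analytic manifolds on which the order of $U$ is constant, and do the same for $V$. By Sard's theorem, almost every line meets only the manifolds of dimension $d-1$, and meets them transversally. Along such a line, $U$ and $V$ vanish to the same order as they do in $\T^d$.

Let $z_a$ run over the roots in the unit disc of $U_\eps^2$ and $V_\eps^2$, viewed as Laurent polynomials in $e^{ix_i}$. Put $s_a=1$ for the former and $s_a=-1$ for the latter. Expanding the logarithms gives
\[
\mathcal E(f_\eps(\cdot,y))=-\frac14\sum_{a,a'}s_as_{a'}\log|1-z_a\bar z_{a'}| .
\]
Suppose that $U$ has order $k$ at $(x_0,y)$. As $\eps\to0$, the function $\eps^{-2k}U_\eps^2(x_0+\eps s,y)$ converges locally uniformly in $s\in\C$ to a real polynomial of degree $2k$. This polynomial has no real zeros, because of the terms with $|\alpha|=k$. By Hurwitz's theorem, exactly $k$ of the corresponding $z_a$ approach $e^{ix_0}$. Their distances from this point and from the unit circle are comparable to $\eps$. The same holds for $V$, with its order $k'$.

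So $|1-z_a\bar z_{a'}|$ is comparable to $\eps$ if both roots approach the same point of the circle, and to $1$ otherwise. Therefore
\[
\mathcal E(f_\eps(\cdot,y))=b(y)\log(1/\eps)+r(y,\eps),\qquad b(y)=\sum_{x_0}\Big(\frac{k-k'}2\Big)^2,
\]
where $r^*(y)=\sup_{0<\eps\leq1}|r(y,\eps)|$ is finite for almost every $y$.

The function $4b$ is semialgebraic, bounded and integer-valued, so $\exp(4r^*)$ is semialgebraic. It therefore satisfies a polynomial equation whose coefficients are trigonometric polynomials in $y$, with leading coefficient $Y\not\equiv0$. Hence $\exp(4r^*)\lesssim1/|Y|$. Since $\log|Y|$ is integrable, so is $r^*$. The integral in the $i$th term of (\ref{smoothed}) thus equals $b_i(f)\log N+O(1)$.

\emph{Removing the smoothing.} Let $\eps=1/N$. If $V=1$, then $f\leq f_\eps$, which gives the upper bound. For the lower bound, take a basis $(u_k)$ that is orthonormal for $f_\eps$ and orthogonal for $f$. Jensen's inequality yields
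\begin{equation}\label{jensen}
\log\frac{\det T_n(f)}{\det T_n(f_\eps)}=\sum_k\log\int\frac f{f_\eps}\,f_\eps|\hat u_k|^2\geq\int\log\Big(\frac f{f_\eps}\Big)f_\eps K_n^{f_\eps}.
\end{equation}
By Lemma~\ref{point}, $f_\eps K_n^{f_\eps}\lesssim N^d$. By (\ref{logbound}) for $U$ and $V$, the last integral is $O(N^{d-1})$.
\end{proof}

We call a rational function of $e^{ix_1},\dots,e^{ix_d}$ \emph{tame} if it can be written with a denominator whose zero set in $\T^d$ is thin. The tame functions form a ring.

\begin{lemma}\label{ldl}
Let $f\succeq0$ be a rational matrix function on $\T^d$ with $\det f\not\equiv0$. After a constant unitary change of basis, $f=L^*\diag(g_1,\dots,g_p)L$, where $L$ is upper triangular with unit diagonal and tame entries.
\end{lemma}
\begin{proof}
A bounded rational function is tame. Indeed, in lowest terms, each zero of the denominator on $\T^d$ is also a zero of the numerator. The common zeros of coprime Laurent polynomials have complex dimension at most $d-2$, and so they meet the totally real torus in a thin set.

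It follows that $f/\tr f=X/Y$, where $X$ is a polynomial matrix and $Y$ has a thin zero set. Decompose $\{\det X=0,\ Y\neq0\}\subset\T^d$ into finitely many connected analytic semialgebraic manifolds, which have dimension at most $d-1$. Choose one point on each. At these points $X/Y$ is positive semi-definite with trace $1$, so some unit vector $\xi$ satisfies $\xi^*X\xi\neq0$ at all of them. Off these manifolds and off $\{Y=0\}$, the matrix $X/Y$ is positive-definite. Hence the zero set of $\xi^*X\xi$ is thin.

Take $\xi$ as the first basis vector. Then the ratios $f_{1l}/f_{11}=X_{1l}/X_{11}$ are tame. We conclude by induction, applied to the Schur complement of $f_{11}$. A change of the remaining basis vectors only replaces these ratios by linear combinations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}]
We use the basis of Lemma~\ref{ldl}. Each $g_l$ is a quotient of two leading principal minors of $f$, and $0\leq g_l\leq f_{ll}$. On almost every line, $L$ and $L^{-1}$ are bounded, so the ordered eigenvalues of $f$ are comparable to the ordered $g_l$. Hence $b_i(f)=\sum_lb_i(g_l)$.

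The Schur complement of $T_n(f_{11})$ in $T_n(f)$ is obtained by minimizing $f[u]$ over the first component of $u$. Minimizing separately at each frequency can only give less. This complement therefore dominates the Toeplitz matrix of the Schur complement of $f_{11}$ in $f$. By induction, $\det T_n(f)\geq\prod_l\det T_n(g_l)$, and Lemma~\ref{scalar} gives the lower bound in (\ref{twoterm}).

For the upper bound, let $q$ be a common denominator of $L^{-1}$ with a thin zero set. Then $R=qL^{-1}$ is polynomial and $R^*fR=\diag(|q|^2g_l)$. Each $|q|^2g_l$ is thus a trigonometric polynomial, and $b_i(|q|^2g_l)=b_i(g_l)$.

After multiplying $q$ by a monomial, the map $\hat u\mapsto R\hat u$ embeds the lattice functions supported in $\Omega_{n'}$ into those supported in $\Omega_n$, where $n'_i=n_i-O(1)$. Let $T'$ be the compression of $T_n(f)$ to the image, which has codimension $O(N^{d-1})$. By Fischer's inequality,
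\begin{align*}
\log\det T_n(f)&\leq\log\det T'+O(N^{d-1})\\
&=\log\det T_{n'}(R^*fR)-\log\det T_{n'}(R^*R)+O(N^{d-1}).
\end{align*}
Jensen's inequality, used as in (\ref{jensen}) with the identity as reference symbol, gives $\log\det T_{n'}(R^*R)\geq|n'|\int\log\det R^*R$. Applying Lemma~\ref{scalar} to each $|q|^2g_l$ completes the proof.
\end{proof}

\section{Assessment of the Transition across the Boundary}\label{s4}
For inference, the parameter must be allowed to vary, including over values with $C(\theta)<0$ that are still valid on the given lattice. In this section, $d=2$. The corresponding transition between the Szeg\H{o} and Fisher--Hartwig regimes for $d=1$ is studied in \cite{CIK}.

Since $f_\theta(-x)=\overline{f_\theta(x)}$, the set of minimizers of $\lambda_{\min}(f_\theta)$ is symmetric. We call $\theta$ \emph{non-degenerate} if this set is $\{x^1,-x^1\}$, possibly a single point, and if at each minimizer $x^j$ the eigenvalue is simple and
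\[
\lambda_{\min}(f_\theta(x^j+x))=C(\theta)+x^\top H_jx+O(|x|^3),\qquad H_j\succ0 .
\]
Let $\mathcal L_n$ be the direct sum over the minimizers of the operators $-\nabla\cdot H_j\nabla$ on $\Omega_n$, with Dirichlet conditions. Denote its eigenvalues by $\nu_1\leq\nu_2\leq\dots$, so that $\nu_1\asymp N^{-2}$. For $\mu>-\nu_1$, we define as usual $\log\det_\zeta(\mathcal L_n+\mu)=-\zeta'(0)$, where $\zeta(z)$ is the analytic continuation of $\sum_k(\nu_k+\mu)^{-z}$.

\begin{theorem}\label{uniform}
Let $d=2$, let $\mathcal K$ be a compact set of non-degenerate parameters, and let $0<\eta<1$. There are multi-affine polynomials $P_\theta$ with bounded coefficients, and $\delta>0$, such that the following holds for large boxes of bounded aspect ratio. If $\theta\in\mathcal K$ and $C(\theta)\geq-(1-\eta)\nu_1$, then $Q_n(\theta)\succ0$ and, uniformly in $\theta$,
\[
\log\det Q_n(\theta)=P_\theta(n)+\log{\det}_\zeta\big(\mathcal L_n+C(\theta)\big)+O(N^{-\delta}).
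\]
If $C(\theta)=0$, then $f_\theta$ is a Fisher--Hartwig symbol, and the coefficient of $\log N$ in Theorem~\ref{main} is
\begin{equation}\label{kappa}
\kappa=-\frac16\sum_j\Big(\frac{\pi^2}{\omega_j(\pi-\omega_j)}-1\Big),\qquad\omega_j=\arccos\frac{-(H_j)_{12}}{\sqrt{(H_j)_{11}(H_j)_{22}}}.
\end{equation}
\end{theorem}

Formula (\ref{kappa}) is the value predicted by Cardy and Peschel \cite{CP} for a free field on a parallelogram. To prove the theorem, we put $f=f_\theta-C(\theta)I$ and $T=T_n(f)$. Let $\lambda_1\leq\lambda_2\leq\dots$ be the eigenvalues of $T$, with $\lambda_k=\infty$ for $k>p|n|$. We need a quantitative form of the convergence of the low eigenvalues, which for scalar convolution operators goes back to \cite{W63}.

\begin{lemma}\label{eig}
The function $f$ is a Fisher--Hartwig symbol. Uniformly in $\theta\in\mathcal K$ and $k\geq1$,
\[
\lambda_k^{-1}+\nu_k^{-1}\lesssim N^2/k,\qquad|\lambda_k^{-1}-\nu_k^{-1}|\lesssim N^{2-\delta}.
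\]
\end{lemma}
\begin{proof}
Let $e_j$ be a unit vector spanning the kernel of $f(x^j)$. Split $\C^p=\C e_j\oplus e_j^\perp$, and keep the Taylor terms of degrees $2$, $1$ and $0$ in the respective blocks:
\[
h_j(x)=\begin{pmatrix}q_2(x)&q_1(x)^*\\q_1(x)&q_0\end{pmatrix},\qquad q_0\succ0 .
\]
Second-order perturbation theory gives $q_2-q_1^*q_0^{-1}q_1=x^\top H_jx$. Thus (\ref{fhdef}) holds with $A_j=e_je_j^*$ and $\gamma=1$. By the implicit function theorem and the symmetry, non-degeneracy is an open condition, and locally the minimizers and the $h_j$ vary continuously. All constants are therefore uniform on $\mathcal K$.

We have $f(x)\gtrsim\min_j|x-x^j|^2I$. So each of the first $k$ normalized eigenvectors $u_l$ has half of its Fourier mass within distance $O(\lambda_k^{1/2})$ of the minimizers. Bessel's inequality gives $\sum_l|\hat u_l(x)|^2\leq p|n|$, whence $k\lesssim N^2\lambda_k$. The bound for $\nu_k$ follows by comparison with the Laplacian on $\Omega_n$.

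By completing the square, $h_j[v_j]$ is the Dirichlet form of the scalar function $e_j^*v_j$ plus a non-negative term. This term vanishes when the other components are suitable first derivatives of $e_j^*v_j$. Hence the $\nu_k^{-1}$ are the max--min values of $\sum_j\|e_j^*v_j\|^2/h_0[v]$, just as the $\lambda_k^{-1}$ are those of $\|u\|^2/f[u]$.

Take $\delta$ as in Lemma~\ref{transfer} and $r=N^{\delta/4-1}$. Since $f(x^j+x)\asymp|x|^{2A_j}$, we have
\[
\|u\|^2=\sum_j\int_{|x|\leq r}|e_j^*\hat u(x^j+x)|^2dx+O(r^{-2})f[u],
\]
and likewise for $\sum_j\|e_j^*v_j\|^2$. Apply either map of Lemma~\ref{transfer}, with $\eps=0$, to an argument of energy $1$. On $|x|\leq r$, the functions $e_j^*\hat u(x^j+x)$ and $e_j^*\hat v_j(x)$ are $O(N^2)$ and differ by $O(N^{2-\delta})$. So the two numerators differ by $O(r^{-2}+r^2N^{4-\delta})=O(N^{2-\delta/2})$, while the energy grows by a factor of at most $1+O(N^{-\delta})$. In particular, the map is injective on any subspace where the quotient exceeds a large multiple of $N^{2-\delta/2}$. The max--min principle, used in both directions, proves the second bound.
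\end{proof}

\begin{proof}[Proof of Theorem~\ref{uniform}]
By Lemma~\ref{eig}, $\lambda_1=\nu_1(1+O(N^{-\delta}))$, which gives the positive-definiteness. Set
\[
\Delta(\mu)=\log\det(T+\mu)-\log{\det}_\zeta(\mathcal L_n+\mu),\qquad -(1-\eta)\nu_1\leq\mu\leq1 .
\]
This range suffices, because $B_0$ has unit diagonal and so $C(\theta)\leq1$. We have $\Delta''(\mu)=\sum_k\big((\nu_k+\mu)^{-2}-(\lambda_k+\mu)^{-2}\big)$. Since $\lambda_k+\mu\gtrsim\lambda_k$ and $\nu_k+\mu\gtrsim\nu_k$, Lemma~\ref{eig} bounds the $k$th term by a multiple of $N^4k^{-1}\min(k^{-1},N^{-\delta})$. After decreasing $\delta$, we get
\begin{equation}\label{second}
|\Delta''(\mu)|\lesssim N^{4-\delta}.
\end{equation}

We next show that $\Delta''(\eps^2)$ is nearly multi-affine when $1/N\leq\eps\leq1$. On the lattice we use Kac's counting argument \cite{Kac}. The trace of $T^m$ is a sum over closed paths, and a path with widths $w_1,w_2$ has $(n_1-w_1)(n_2-w_2)$ translates inside the box. So the trace of a polynomial in $T$ of degree $m$ is exactly multi-affine once $N$ exceeds a fixed multiple of $m$.

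Apply this to the Chebyshev polynomials of the interval $[0,\|f\|_\infty]$. Their traces are bounded by $p|n|$. Evaluating at $n\in\{L,2L\}^2$ with $L\asymp m+1$ shows that the multi-affine polynomial attached to degree $m$ has coefficients $O((m+1)^{2-|S|})$. By Bernstein's estimate, the Chebyshev coefficients of $\lambda\mapsto(\lambda+\eps^2)^{-2}$ are $O(\eps^{-4}e^{-c\eps m})$. Summing over $m$, we see that $\tr(T+\eps^2)^{-2}$ is multi-affine up to $O(N^{c'}e^{-c\eps N})$, with coefficients bounded by a power of $1/\eps$. The same argument applies to $\log\det(T+1)$ and $\tr(T+1)^{-1}$.

In the continuum, the $j$th summand of $\mathcal L_n$ is equivalent to the Dirichlet Laplacian on the parallelogram $H_j^{-1/2}\Omega_n$, whose angles are $\omega_j$ and $\pi-\omega_j$. Its area $\mathcal A_j$ and perimeter $\mathcal P_j$ are multi-affine in $n$. The theorem of van den Berg and Srisatkunarajah \cite{BS} on polygons states that its heat trace is
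\[
\frac{\mathcal A_j}{4\pi s}-\frac{\mathcal P_j}{8\sqrt{\pi s}}+c_j+O(e^{-cN^2/s}),\qquad c_j=\sum_{\text{angles }\omega}\frac{\pi^2-\omega^2}{24\pi\omega},
\]
for all $s>0$, uniformly over compact families of shapes. Integrating against $se^{-\eps^2s}$ gives the same conclusion for $\tr(\mathcal L_n+\eps^2)^{-2}$ as on the lattice. The Mellin transform gives it for $\log\det_\zeta(\mathcal L_n+\mu)$ and its derivative at $\mu=1$.

Consequently, $\Delta(1)$ and $\Delta'(1)$ are multi-affine up to exponentially small errors. By (\ref{second}), Lemma~\ref{match} applies to $D(\eps,n)=\eps^4\Delta''(\eps^2)$, with $\beta=\beta'=4$. For $\mu\geq0$, Taylor's formula reads
\[
\Delta(\mu)=\Delta(1)+(\mu-1)\Delta'(1)+2\int_{\sqrt\mu}^1\Big(1-\frac\mu{\eps^2}\Big)D(\eps,n)\frac{d\eps}\eps .
\]
Replacing $D$ by $p_\eps$ proves the expansion in this case.

For $\mu<0$, we have $|\mu|\lesssim N^{-2}$. Then (\ref{second}) and Lemma~\ref{match} give
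\begin{align*}
\Delta(\mu)&=\Delta(0)+\mu\Delta'(0)+O(N^{-\delta}),\\
\Delta'(0)&=\Delta'(1)-2\int_{1/N}^1p_\eps(n)\frac{d\eps}{\eps^3}+O(N^{2-\delta}).
\end{align*}
Since $|a_S(\eps)|\lesssim\eps^{|S|+\delta}$, the second line equals $a'|n|+O(N^{2-\delta})$, with $a'$ independent of $n$. It suffices to add $a'\mu|n|$ to the polynomial obtained for $\mu=0$.

Finally, dilating the box by a factor $s$ changes $\log\det_\zeta\mathcal L_n$ by $-2\zeta(0)\log s$, and $\zeta(0)=\sum_jc_j$. This is (\ref{kappa}).
\end{proof}

\begin{example}
In the bivariate model (\ref{biv}), almost every $\theta$ is non-degenerate. Writing $w=u+iv$, we have
\[
\lambda_{\min}(f_\theta)=1+(\rho_{11}+\rho_{22})u-\sqrt{(\rho_{11}-\rho_{22})^2u^2+(\phi+(\rho_{12}+\rho_{21})u)^2+(\rho_{12}-\rho_{21})^2v^2}.
\]
This is a concave function on the disc $|w|\leq2$. If $\rho_{12}\neq\rho_{21}$, it is minimized only on the circle $|w|=2$, and by concavity its radial derivative at a minimizer is negative.

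On the circle, it is a function of $u\in[-2,2]$, namely a linear function minus the square root of a quadratic. Outside a null set of parameters, the quadratic is positive on $[-2,2]$ and has non-zero discriminant, so the second derivative never vanishes. After excluding a further null set, the two endpoint values differ and the endpoint derivatives are non-zero. The minimizing $u$ is then unique.

In the coordinates $x=(s+t,s-t)$, we have $w=2e^{is}\cos t$. The facts above show that the Hessian in $(s,t)$ at a minimizer is diagonal and positive-definite. Non-degeneracy is preserved when $\theta$ is multiplied by a positive number, so it also holds at the boundary point of almost every ray.

For an explicit case, take $\rho_{11}=-1/4$, $\rho_{22}=\phi=0$ and $\rho_{12}=-\rho_{21}=a$, with $32a^2<1$. Then
\[
\det f_\theta=1-u/2-4a^2v^2\geq(1-32a^2)(1-u/2).
\]
So $C(\theta)=0$, the only minimizer is the origin, and $x^\top Hx=|x|^2/4-4a^2(x_1+x_2)^2$. Formula (\ref{kappa}) applies with
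\[
\cos\omega=\frac{16a^2}{1-16a^2}.
\]
The symmetric case $a=0$ gives the value $\kappa=-1/2$ known for the Laplacian \cite{DD,Kenyon}. As the asymmetry grows, $\kappa$ runs through all of $(-\infty,-1/2]$.
\end{example}

\section{Discussion and Outlook}\label{s5}
We have described the determinant of a stationary lattice GMRF on the boundary of its valid parameter space, for boxes of bounded aspect ratio. Theorem~\ref{general} applies to every parameter that is valid on all boxes and is accurate to the order of the surface. Theorem~\ref{main} requires isolated elliptic singularities and has an error that tends to zero. By (\ref{limP}), its non-constant polynomial coefficients are limits of classical Szeg\H{o} coefficients.

Theorem~\ref{uniform} has a direct consequence for Bayesian inference. Suppose that the prior is supported on the parameters covered by that theorem. Substituting the expansion into (\ref{lik}) then changes the posterior density by a factor $1+O(N^{-\delta})$, whatever the data. Within $\mathcal K$, only a narrow layer of valid parameters is left out, since by Lemma~\ref{eig} validity fails for large $N$ once $C(\theta)\leq-(1+\eta)\nu_1$. The toroidal approximation has no such property. In the explicit case of the example, the toroidal determinant is zero for every $n$, although $Q_n(\theta)$ is positive-definite.

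Several questions remain open. We have not optimized $\delta$, and we have a closed form for $\kappa$ only for the non-degenerate planar minima of Section~\ref{s4}. For zeros along hypersurfaces, the term of order $N^{d-1}$ is not identified. Isolated zeros that are not elliptic, such as the one at $32a^2=1$ in the example, are covered only by Theorem~\ref{general}. The divergence of $\kappa$ suggests that fractional powers of $N$ appear there.

\begin{thebibliography}{99}\small
\bibitem{BEV} E. Basor, T. Ehrhardt and J. A. Virtanen. Asymptotics of block Toeplitz determinants with piecewise continuous symbols. arXiv:2307.00825.
\bibitem{BS} M. van den Berg and S. Srisatkunarajah. Heat equation for a region in $\R^2$ with a polygonal boundary. \emph{J. London Math. Soc.} 37 (1988), 119--127.
\bibitem{BK} J. Besag and C. Kooperberg. On conditional and intrinsic autoregressions. \emph{Biometrika} 82 (1995), 733--746.
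\bibitem{CP} J. L. Cardy and I. Peschel. Finite-size dependence of the free energy in two-dimensional critical systems. \emph{Nuclear Phys. B} 300 (1988), 377--392.
\bibitem{CIK} T. Claeys, A. Its and I. Krasovsky. Emergence of a singularity for Toeplitz determinants and Painlev\'e V. \emph{Duke Math. J.} 160 (2011), 207--262.
\bibitem{CT} J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.} 34 (1973), 251--270.
\bibitem{DIK} P. Deift, A. Its and I. Krasovsky. Toeplitz matrices and Toeplitz determinants under the impetus of the Ising model: some history and some recent results. \emph{Comm. Pure Appl. Math.} 66 (2013), 1360--1438.
\bibitem{Diet} A. Dietlein. Full Szeg\H{o}-type trace asymptotics for ergodic operators on large boxes. \emph{Comm. Math. Phys.} 362 (2018), 983--1005.
\bibitem{Dok} R. Ya. Doktorskii. Generalization of the Szeg\H{o} limit theorem to the multidimensional case. \emph{Siberian Math. J.} 25 (1984), 701--710.
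\bibitem{DD} B. Duplantier and F. David. Exact partition functions and correlation functions of multiple Hamiltonian walks on the Manhattan lattice. \emph{J. Stat. Phys.} 51 (1988), 327--434.
\bibitem{FH} M. E. Fisher and R. E. Hartwig. Toeplitz determinants: some applications, theorems, and conjectures. \emph{Adv. Chem. Phys.} 15 (1968), 333--353.
\bibitem{Green} R. L. Greenblatt. Discrete and zeta-regularized determinants of the Laplacian on polygonal domains with Dirichlet boundary conditions. \emph{J. Math. Phys.} 64 (2023).
\bibitem{Guyon} X. Guyon. Parameter estimation for a stationary process on a $d$-dimensional lattice. \emph{Biometrika} 69 (1982), 95--105.
\bibitem{Hor} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators II}. Springer, 1983.
\bibitem{IK} K. Izyurov and M. Khristoforov. Asymptotics of the determinant of discrete Laplacians on triangulated and quadrangulated surfaces. \emph{Comm. Math. Phys.} 394 (2022), 531--572.
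\bibitem{Kac} M. Kac. Toeplitz matrices, translation kernels and a related problem in probability theory. \emph{Duke Math. J.} 21 (1954), 501--509.
\bibitem{KM} J. T. Kent and K. V. Mardia. Spectral and circulant approximations to the likelihood for stationary Gaussian random fields. \emph{J. Statist. Plann. Inference} 50 (1996), 379--394.
\bibitem{Kenyon} R. Kenyon. The asymptotic determinant of the discrete Laplacian. \emph{Acta Math.} 185 (2000), 239--286.
\bibitem{Linnik} I. Yu. Linnik. A multidimensional analog of a limit theorem of G. Szeg\H{o}. \emph{Math. USSR Izv.} 9 (1975), 1323--1332.
\bibitem{MF} M. Molinaro and R. Furrer. Valid parameter space of a bivariate Gaussian Markov random field with a generalized block-Toeplitz precision matrix. arXiv:1604.05478.
\bibitem{RH} H. Rue and L. Held. \emph{Gaussian Markov Random Fields: Theory and Applications}. Chapman \& Hall, 2005.
\bibitem{SFC} S. R. Sain, R. Furrer and N. Cressie. A spatial analysis of multivariate output from regional climate models. \emph{Ann. Appl. Stat.} 5 (2011), 150--175.
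\bibitem{Sob} A. V. Sobolev. Pseudo-differential operators with discontinuous symbols: Widom's conjecture. \emph{Mem. Amer. Math. Soc.} 222 (2013), no. 1043.
\bibitem{Tilli} P. Tilli. A note on the spectral distribution of Toeplitz matrices. \emph{Linear Multilinear Algebra} 45 (1998), 147--159.
\bibitem{W63} H. Widom. Extreme eigenvalues of $N$-dimensional convolution operators. \emph{Trans. Amer. Math. Soc.} 106 (1963), 391--414.
\bibitem{W73} H. Widom. Toeplitz determinants with singular generating functions. \emph{Amer. J. Math.} 95 (1973), 333--383.
\bibitem{W80} H. Widom. Szeg\H{o}'s limit theorem: the higher-dimensional matrix case. \emph{J. Funct. Anal.} 39 (1980), 182--198.
\end{thebibliography}
\end{document}
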